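# SHORT PROOFS OF THE SOLIS–WETS CONVERGENCE THEOREMS FOR ADAPTIVE RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

> The global convergence theorem of Solis and Wets is derived, under their hypotheses (H1) and (H2), from a single one-step inequality. The sampling distributions may depend on the whole past, and (H2) need only hold almost surely. No Borel–Cantelli lemma or martingale theorem is used. Their local theorem, under (H1) and (H3), is proved by a short count. The two arguments also yield a stopping rule, when lower bounds on the hitting probabilities are known, and a bound on the expected length of a local search.

Solis and Wets [1] gave conditions under which a random search reaches the near-optimal points of a measurable function. Their main theorem concerns global search, and it expressly allows adaptive sampling. Their proof bounds the probability of failure by a product of probabilities of missing the target. This is correct when those probabilities are fixed in advance. With adaptive sampling the product is a random variable, and the bound can fail even after averaging. The standard remedies either strengthen the hypothesis or invoke Lévy's conditional Borel–Cantelli lemma.

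Neither is necessary: it is enough to *divide by the product before taking expectations*. This proves the adaptive theorem in about the space the original argument needs for the nonadaptive case. We give that proof, compare it with the earlier ones, and then treat local search. Two brief sections record by-products.

The problem is the following.

**P** *Minimize, at least approximately, a Borel function $f:\mathbb R^n\to\mathbb R$ over a Borel set $S\subset\mathbb R^n$.*

**Conceptual algorithm.**

*Step 0.* Fix $x^0\in S$ and put $k=0$.

*Step 1.* Choose a probability measure $\mu_k$ on $\mathbb R^n$, possibly in the light of the past, and draw $\xi^k$ from it.

*Step 2.* Put $x^{k+1}=D(x^k,\xi^k)$, increase $k$ by one and go to Step 1.

Here $D:S\times\mathbb R^n\to S$ is a Borel map that does at least as well as each of its feasible arguments:

**(H1)** *$f(D(x,\xi))\le f(x)$ always, and $f(D(x,\xi))\le f(\xi)$ whenever $\xi\in S$.*

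Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be the $\sigma$-fields describing what is known just before each draw. Thus $x^k$, $\mu_k$ and $\xi^0,\dots,\xi^{k-1}$ are $\mathcal F_k$-measurable, and $\mu_k$ is the conditional law of $\xi^k$ given $\mathcal F_k$. Write $E[Y;B]$ for the integral of $Y$ over the event $B$. By the definition of a conditional law,

$$E[Y;\ \xi^k\notin A]=E\big[Y\,(1-\mu_k(A))\big] \tag{1}$$

for every Borel set $A$ and every $\mathcal F_k$-measurable $Y$ with values in $[0,\infty]$. We use the usual conventions $0\cdot\infty=0$ and $1/0=\infty$.

Fix a Borel measure $v$ with $v(S)>0$, for instance volume. The *essential infimum* of $f$ on $S$ is

$$\alpha=\inf\{t:\ v\{x\in S: f(x)<t\}>0\}.$$

It is less than $+\infty$, because $S$ is a countable union of such level sets. Given $\epsilon>0$ and $M<0$, the *optimality region* is

$$R=R_{\epsilon,M}=\begin{cases}\{x\in S: f(x)<\alpha+\epsilon\}&\text{if }\alpha>-\infty,\\ \{x\in S: f(x)<M\}&\text{if }\alpha=-\infty.\end{cases}$$

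The definition of $\alpha$ gives $v(R)>0$. By (H1), once $x^k$ or $\xi^k$ lies in $R$, so do $x^{k+1},x^{k+2},\dots$

The hypothesis for global search is:

**(H2)** *For each Borel set $A\subset S$ with $v(A)>0$, almost surely $\prod_{k=0}^\infty(1-\mu_k(A))=0$.*

The exceptional null set may depend on $A$, and no uniformity over the runs of the algorithm is required.

**CONVERGENCE THEOREM (GLOBAL SEARCH).** *Under (H1) and (H2), the iterates satisfy $P[x^k\in R_{\epsilon,M}]\to1$ as $k\to\infty$.*

**PROOF.** Let $B_k$ be the event that $\xi^0,\dots,\xi^{k-1}$ all miss $R$, and put

$$W_k=1\Big/\prod_{l<k}(1-\mu_l(R)).$$

Both $B_k$ and $W_{k+1}$ are $\mathcal F_k$-measurable, so (1) gives

$$E[W_{k+1};B_{k+1}]=E[W_{k+1}(1-\mu_k(R));B_k]\le E[W_k;B_k]\le\dots\le E[W_0;B_0]=1. \tag{2}$$

Hence $E[W_k;B]\le1$ for all $k$, where $B=\bigcap_k B_k$. By (H2), $W_k\uparrow\infty$ almost surely, so monotone convergence forces $P(B)=0$. By (H1), $P[x^k\notin R]\le P(B_k)\downarrow P(B)=0$. ∎

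A vanishing factor needs no separate treatment: where $\mu_k(R)=1$ the product $W_{k+1}(1-\mu_k(R))$ is $0$, and elsewhere it equals $W_k$.

To compare this with earlier arguments, write $Q_k=1/W_k$. The proof in [1] rests on the estimate

$$P[x^k\notin R]\le Q_k. \tag{3}$$

If the numbers $\mu_l(R)$ are deterministic, then (2) reduces to (3), and for that special case we claim no gain. The following example shows that (3) does not carry the general theorem.

Take $S=[0,1]$, $f(x)=x$, $v$ the Lebesgue measure and $\epsilon=1/2$, so that $R=[0,1/2)$. Let $x^0=1$, let $D$ keep the better feasible point, and let $\mu_0$ be uniform on $S$. For $k\ge1$ put

$$\mu_k=\begin{cases}\text{the unit mass at }1&\text{if } 1-\frac1{2k}\le x^1<1,\\ \text{the uniform law on }S&\text{otherwise.}\end{cases}$$

Every run samples uniformly from some step on, so (H2) holds. If the first sample misses $R$, then almost surely so does the second, and therefore $P[x^2\notin R]=1/2$. But $Q_2$ takes the values $1/4$ and $1/2$ with equal probability. Thus (3) fails, and it still fails with $E Q_2=3/8$ on the right. Nor does it help to use the worst possible value of $Q_k$, since for every $k\ge1$ we have $Q_k=1/2$ with positive probability.

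One line of work avoids the difficulty by assuming bounds that hold for all histories. Rudolph [2] uses a fixed positive lower bound on the probability of hitting the target. The general criterion recalled by Noonan and Zhigljavsky [3, Theorem 1] requires $\sum_k\inf\mu_k(R)=\infty$, with the infimum taken over all histories. Both exclude the example above, so neither gives the full theorem.

The full theorem can be deduced from Lévy's lemma [4]. That lemma says that, for events $A_k\in\mathcal F_{k+1}$, almost surely infinitely many $A_k$ occur if and only if $\sum_kP[A_k\mid\mathcal F_k]=\infty$. This route has three parts:

1. a proof of the lemma, usually by stopping a martingale and applying the martingale convergence theorem [5, §4.3];
2. the passage from a vanishing product to a divergent series;
3. a separate argument for runs on which some $\mu_k(R)$ equals $1$, since there the series may converge.

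Freedman [6], Chen [7], and Miyabe and Takemura [8] give other proofs of the lemma, Chen's being short and elementary. These shorten or replace the first part only. Line (2) takes the place of all three.

The idea behind (2) is classical. The variable $W_k1_{B_k}$ is the fortune of a gambler who repeatedly stakes everything, at fair odds, on another miss. Showing that an event is null by making such a fortune unbounded on it is Ville's method [9], and the arguments of [6] and [8] are close relatives. The contribution here is the observation that (H2), exactly as stated, says that this particular fortune is unbounded when every sample misses. On that event the fortune is monotone, which is why no martingale theory is needed.

We turn to local search, where (H2) may fail. Put $L_0=\{x\in S:f(x)\le f(x^0)\}$. The hypothesis of [1] is:

**(H3)** *The set $L_0$ is compact, and there are $\gamma>0$ and $0<\eta\le1$, which may depend on $x^0$, such that for every $k$ and every $x\in L_0$,*

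$$\mu_k\{\xi:\ D(x,\xi)\in R\ \text{ or }\ \operatorname{dist}(D(x,\xi),R)<\operatorname{dist}(x,R)-\gamma\}\ge\eta.$$

We use only that $L_0$ is bounded and that the inequality holds almost surely at $x=x^k$.

**CONVERGENCE THEOREM (LOCAL SEARCH).** *Under (H1) and (H3), the iterates satisfy $P[x^k\in R_{\epsilon,M}]\to1$ as $k\to\infty$.*

**PROOF.** Put $d_k=\operatorname{dist}(x^k,R)$ and $V(r)=\sum_{k\ge0}P[x^k\notin R,\ d_k<r]$. By (H1) the iterates stay in $L_0$, so (H3) gives

$$\eta\,P[x^k\notin R,\ d_k<r+\gamma]\le P[x^{k+1}\notin R,\ d_{k+1}<r]+P[x^k\notin R,\ x^{k+1}\in R]. \tag{4}$$

The region $R$ is entered at most once, so summing over $k$ yields $\eta V(r+\gamma)\le V(r)+1$. Since $L_0$ is bounded and $R$ is nonempty, there is a positive integer $p$ with $\operatorname{dist}(x,R)<p\gamma$ for all $x\in L_0$. Starting from $V(0)=0$ we obtain

$$\sum_{k\ge0}P[x^k\notin R]=V(p\gamma)\le\eta^{-1}+\dots+\eta^{-p}. \tag{5}$$

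The terms of this convergent series tend to zero. ∎

The argument in [1] first estimates the probability of $p$ successive successful steps, then iterates over blocks of length $p$, and finally treats the indices inside a block. The count above never looks more than one step ahead.

**Stopping criteria.** When a constant $m>0$ with $\mu_k(R)\ge m$ is known, Solis and Wets stop once $(1-m)^k\le\beta$, where $0<\beta<1$ is the accepted risk. The computation (2) extends this rule to bounds obtained during the run.

Assume (H1), and let $m_k$ be $\mathcal F_k$-measurable with $0\le m_k\le\mu_k(R)$. Let $\tau$ be the first $k$ for which $\prod_{l<k}(1-m_l)\le\beta$, with $\tau=\infty$ if there is none. Then

$$P[\tau<\infty,\ x^\tau\notin R]\le\beta.$$

To see this, redefine $W_k$ with $m_l$ in place of $\mu_l(R)$. We still have $W_{k+1}(1-\mu_k(R))\le W_k$. Put

$$a_k=E[W_k;\,B_k\cap\{\tau>k\}],\qquad b_k=E[W_k;\,B_k\cap\{\tau=k\}].$$

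One step of (2), restricted to the event $\{\tau>k\}\in\mathcal F_k$, gives $a_{k+1}+b_{k+1}\le a_k$. Hence $\sum_{k\ge1}b_k\le a_0=1$. On $\{\tau=k\}$ we have $W_k\ge1/\beta$, so $P[\tau=k,\ x^k\notin R]\le\beta b_k$. Summing over $k\ge1$ proves the claim. The practical difficulty of finding useful bounds $m_k$, stressed in [1], remains.

**Rates of convergence.** Assume (H1) and (H3), and let $T$ be the first $k$ with $x^k\in R$. The left side of (5) is $E\,T$, so

$$E\,T\le C:=\eta^{-1}+\dots+\eta^{-p}.$$

This constant is the classical mean waiting time for $p$ consecutive successes in Bernoulli trials with success probability $\eta$ [10, Chapter XIII]. If $x^0\notin R$, then $R\subset L_0$, so the integer $p$ chosen in [1] is admissible here. The estimate $P[x^k\notin R]\le(1-\eta^p)^{\lfloor k/p\rfloor}$ obtained there sums to $p\eta^{-p}$, which exceeds $C$ whenever $p\ge2$ and $\eta<1$.

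Geometric decay also follows from the count. Put $t_k=\sum_{l\ge k}P[x^l\notin R]$, and sum (4) only over the indices from $k$ on. The last terms then add up to at most $P[x^k\notin R]$ instead of $1$, and the same recursion gives

$$t_k\le C\,P[x^k\notin R]=C\,(t_k-t_{k+1}).$$

Therefore $t_{k+1}\le(1-1/C)\,t_k$, and $P[x^k\notin R]\le t_k\le C(1-1/C)^k$.
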